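# When does damping proximal coordinate descent reach a stationary point? A dichotomy for non-convex regularizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Damping proximal coordinate descent adds a penalization to each coordinate update so that the iterates converge, but its limit is allowed to be only approximately stationary. We determine when this concession is necessary, for linear models with a concave, piecewise smooth, decomposable regularizer. If the regularizer is piecewise affine, as $\ell_0$ and capped-$\ell_1$ are, bounded undamped iterates converge to a stationary point for every convex loss with Lipschitz derivative. With at most two features, the same holds for every regularizer in the class and every $C^\infty$ loss, although the Kurdyka–Łojasiewicz inequality may fail. In all remaining cases, which include MCP, SCAD, LSP and $\ell_q$ with three features, we construct a $C^\infty$ strongly convex regression loss for which no damping gives convergence to a stationary point from a certain open set of initial solutions. The damping may be any even, non-negative penalty on the move, shared by the coordinates up to fixed weights and changed adaptively between sweeps.

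*Keywords:* Non-convex regularization; Coordinate descent; Global convergence; Damping; Ridge functions

## 1. Introduction

Non-convex regularizers reduce the bias of sparse estimators, but they make it harder to guarantee that training settles on one model. Pan, Lin, Hou and Zhang [1] proposed Damping Proximal Coordinate Descent (DPCD) to provide such a guarantee. Two properties are at stake:

1. The whole sequence of iterates converges, so that the model and its predictions stabilize.
2. The limit is a stationary point.

The notion of global convergence in [1] demands the first property and accepts an approximation in the second. We ask for which regularizers the damping can be chosen so that both hold exactly.

The objective is that of a regularized linear model,

$$\mathcal F(\theta)=\mathcal L(\theta)+\mathcal R(\theta)=\frac1n\sum_{j=1}^n l(x_j^T\theta,y_j)+\sum_{i=1}^p r(|\theta_i|). \tag{1}$$

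Throughout, each $l(\cdot,y)$ has a Lipschitz derivative, and $r$ is *admissible* in the following sense.

- It is concave and non-decreasing on $[0,\infty)$, with $r(0)=0$. A jump at $0$ is allowed.
- Finitely many break points $0=c_0<\dots<c_m$ divide $(0,\infty)$ into open intervals on which $r$ is $C^\infty$.
- Each piece extends smoothly across its finite endpoints, except that $r'(0+)=\infty$ is allowed.

We call $r$ *piecewise affine* if every piece is affine. The $\ell_0$ and capped-$\ell_1$ regularizers are piecewise affine. MCP, SCAD, LSP and $\ell_q$ ($0<q<1$) are admissible but not piecewise affine.

Existing analyses of exact coordinate descent restrict the degree of non-convexity of $r$ [2,3]. For proximal methods, convergence of the whole sequence is usually derived from the Kurdyka–Łojasiewicz (KL) inequality [4,5]. That inequality is typically verified through semi-algebraicity or definability, or through error bounds for losses that are strongly convex on compact sets [6,7].

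For general objectives, some such hypothesis is needed even in the plane. Gradient trajectories of a $C^\infty$ function of two variables can fail to converge [8,9]. Convex functions of two variables can violate the KL inequality [10] and can make exact coordinate descent fail to converge [11]. These examples are not constructed within the model (1).

A penalty $\epsilon|s|$ on each move $s$, known as dry friction, forces convergence without a KL hypothesis, but only to an approximately stationary point [12,13].

Our result settles the question for every admissible $r$ and every $p$. The algorithm and the allowed dampings are specified in Section 2.

**Theorem 1.** *Let $r$ be admissible.*

*(i) Suppose that $r$ is piecewise affine and the loss is convex, or that $p\le2$ and the loss is $C^\infty$. Then, for all data, every bounded run of DPCD with zero damping converges to a stationary point.*

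*(ii) Suppose that $r$ is not piecewise affine and $p\ge3$. Then there are $n=p+8$ samples in $\{-1,0,1\}^p$ spanning $\mathbb R^p$, real labels, and a loss $l(s,y)=\rho(s-y)$ with $\rho\in C^\infty$ and $0<\inf\rho''\le\sup\rho''<\infty$, for which the following holds. For every choice of step constants and weights, there is a non-empty open set of initial solutions from which, whatever the damping, DPCD either converges to a non-stationary point or has a non-degenerate segment as its set of cluster points.*

Thus, over smooth convex losses, damping is either unnecessary or insufficient for exact convergence of bounded runs. The dividing line does not follow the degree of non-convexity. The $\ell_0$ regularizer, which [1] regards as the most non-convex, falls under (i). MCP falls under (ii) when $p\ge3$, however slight its concavity.

Section 3 proves (i) for a wider class of descent methods. Section 4 proves (ii).

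## 2. Algorithm

DPCD updates the coordinates cyclically, using a quadratic approximation of the loss and a damping penalization. Only the opening pages of [1], which describe the method in words, were available to us. We therefore allow a very general penalization, and "DPCD" below means the following scheme.

Let $L_i$ be a Lipschitz constant of $\partial_i\mathcal L$ along the $i$-th coordinate. Fix step constants $M_i>L_i$ and weights $w_i>0$. The *damping* in sweep $k$ is any even function $D_k:\mathbb R\to[0,\infty]$ with $D_k(0)=0$. It may depend on the problem and on the history of the run.

For $i=1,\dots,p$, let $z^{k,i}=(\theta_1^{k+1},\dots,\theta_{i-1}^{k+1},\theta_i^k,\dots,\theta_p^k)$ and set $\theta_i^{k+1}=\theta_i^k+s_i$, where $s_i$ is any minimizer of

$$m_i(s)=\partial_i\mathcal L(z^{k,i})\,s+\frac{M_i}2s^2+r(|\theta_i^k+s|)-r(|\theta_i^k|)+w_iD_k(s). \tag{2}$$

We consider runs in which these minima are attained. The scheme includes dry friction, quadratic damping, fixed charges per move and bounds on the step length, each with an arbitrary schedule.

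Write $\partial$ for the limiting subdifferential. By [14, Exercise 8.8(c) and Proposition 10.5],

$$\partial\mathcal F(\theta)=\nabla\mathcal L(\theta)+\prod_i\partial[r(|\cdot|)](\theta_i).$$

A point $\theta$ is *stationary* if $0\in\partial\mathcal F(\theta)$. Put $F_k=\mathcal F(\theta^k)$ and $d_k=\|\theta^{k+1}-\theta^k\|$. Using two conditions from [4], we call $(\theta^k)$ a *descent sequence* if there are $a,b>0$ such that, for all $k$,

$$F_k-F_{k+1}\ge a\,d_k^2, \tag{H1}$$

$$\|\zeta^{k+1}\|\le b\,d_k\quad\text{for some }\zeta^{k+1}\in\partial\mathcal F(\theta^{k+1}). \tag{H2}$$

For example, ISTA generates descent sequences when its constant step is smaller than the reciprocal of a Lipschitz constant of $\nabla\mathcal L$ [4].

Damping can destroy (H2). We show that it always preserves a local form of the strong descent condition of [9].

**Lemma 1.**

*(a) DPCD satisfies (H1) with $a=\min_i(M_i-L_i)/2$. With zero damping it also satisfies (H2).*

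*(b) Let $O$ be an open set on which $\mathcal R$ is $C^2$ with bounded Hessian. There is $a'>0$, independent of the damping and the initial solution, such that DPCD satisfies*

$$F_k-F_{k+1}\ge a'\|\nabla\mathcal F(\theta^k)\|\,d_k\quad\text{whenever }\bar B(\theta^k,d_k)\subset O. \tag{H3}$$

*(c) The limit of a convergent descent sequence is stationary.*

**Proof.** (a) Apply the quadratic upper bound for $\mathcal L$ along each coordinate and sum. This gives

$$\Delta:=F_k-F_{k+1}\ge\sum_i\big(-m_i(s_i)+w_iD_k(s_i)+as_i^2\big). \tag{3}$$

All terms are non-negative, because $m_i(s_i)\le m_i(0)=0$. Hence (H1) holds. If $D_k=0$, the optimality conditions for (2) show that the numbers $\partial_i\mathcal L(\theta^{k+1})-\partial_i\mathcal L(z^{k,i})-M_is_i$ form a subgradient at $\theta^{k+1}$. Its norm is $O(d_k)$.

(b) Let $\delta=\max_i|s_i|$. Comparing $s_j$ with the moves $\pm\delta$ gives, for every $j$,

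$$m_j(s_j)\le-|\partial_j\mathcal F(\theta^k)|\,\delta+Cd_k^2+w_jD_k(\delta),$$

where $C$ does not depend on the run. Since $D_k$ is even, $D_k(\delta)=D_k(s_i)$ for some $i$. Therefore (3) yields

$$|\partial_j\mathcal F(\theta^k)|\,\delta\le\Big(1+\frac Ca+\frac{\max_i w_i}{\min_i w_i}\Big)\Delta .$$

Finally, $\|\nabla\mathcal F(\theta^k)\|\,d_k\le p\,\delta\max_j|\partial_j\mathcal F(\theta^k)|$.

(c) We have $\zeta^k\to0$. In a coordinate where $r(|\cdot|)$ is continuous at the limit, pass to the limit in the subgradient inclusion. In any other coordinate, the limit is $0$ and $r$ jumps there, so the subdifferential is all of $\mathbb R$. ∎

## 3. Convergence analysis

By Lemma 1(a), Theorem 1(i) follows from the next two results.

**Theorem 2.** *If $r$ is piecewise affine and the loss is convex, every bounded descent sequence converges to a stationary point.*

**Theorem 3.** *If $p\le2$ and the loss is $C^\infty$, convex or not, every bounded descent sequence converges to a stationary point.*

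The KL inequality can fail under the hypotheses of Theorem 3. For instance, $e^{-1/s^2}\sin^2(1/s)$ has positive critical values accumulating at its minimum value near $s=0$.

By Lemma 1(c), only convergence needs proof. For a bounded descent sequence, $F_k$ decreases to a finite limit and $d_k\to0$. Subtracting a constant, we assume $F_k\downarrow0$. If some $F_k=0$, the sequence is eventually constant by (H1). We therefore assume **$F_k>0$ for all $k$**.

### 3.1. A length estimate

Call $\chi:(0,\infty)\to[0,\infty)$ a *gauge* if it is non-increasing and integrable near $0$. The next lemma is the standard KL argument of [4].

**Lemma 2.** *Let $\chi$ be a gauge. If $\chi(F_k)\|\zeta^k\|\ge1$ for $1\le i\le k\le j$, then*

$$\sum_{k=i}^jd_k\le d_{i-1}+\frac ba\int_0^{F_i}\chi. \tag{4}$$

*If $\chi(F_k)\|\zeta^k\|\ge1$ for all sufficiently late iterates in a neighborhood of one cluster point, the sequence converges.*

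**Proof.** By (H2), $b\,d_{k-1}\chi(F_k)\ge1$. Thus $ad_k^2\le b\,d_{k-1}\int_{F_{k+1}}^{F_k}\chi$, and so

$$2d_k\le d_{k-1}+\frac ba\int_{F_{k+1}}^{F_k}\chi .$$

Summing gives (4). The right side of (4) tends to $0$ as $i\to\infty$. After a late iterate close to the cluster point, the sequence therefore stays in the neighborhood and has finite length. ∎

### 3.2. Piecewise affine regularizers

Hoffman's bound [15] states that for every matrix $A$ there is $H$ such that

$$\operatorname{dist}(\theta,\{\theta':A\theta'\le\beta\})\le H\|(A\theta-\beta)_+\|_1$$

for all $\theta$ and all $\beta$ for which the set is non-empty. Its use for coordinate descent goes back to [6], and the link between the KL inequality and distances between sublevel sets is from [10]. Here we compare the sublevel sets with polyhedra that have fixed normals.

**Lemma 3.** *Let the loss be convex and let $S$ be a polyhedron. Let $G$ equal $\mathcal L$ plus an affine function on $S$, and $+\infty$ elsewhere. For each $\theta^*\in S$ there is a gauge $\chi$ such that*

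$$\chi\big(G(\theta)-G(\theta^*)\big)\|\zeta\|\ge1$$

*for all $\theta\in S$ near $\theta^*$ with $G(\theta)>G(\theta^*)$ and all $\zeta\in\partial G(\theta)$.*

**Proof.** If $G(\theta^\circ)<G(\theta^*)$ for some $\theta^\circ$, convexity gives $\|\zeta\|\,\|\theta-\theta^\circ\|\ge G(\theta^*)-G(\theta^\circ)$, and a constant gauge works.

Otherwise $\theta^*$ is a minimizer. Translate so that $\theta^*=0$ and $G(0)=0$. Subtract from each loss term its tangent at $0$. What remains of $G$ is a linear function $x_0^T\theta$, which is non-negative on $S$ by optimality. With $h_0(s)=\max(s,0)$ we obtain

$$G(\theta)=\sum_{j=0}^nh_j(x_j^T\theta)\qquad(\theta\in S),$$

where every $h_j$ is convex and non-negative, and $h_j(0)=0$.

The functions $\beta_j^\pm(\epsilon)=\max\{s\in[0,1]:h_j(\pm s)\le\epsilon\}$ are concave and non-decreasing. So is $\psi=\sum_j(\beta_j^++\beta_j^-)$. Define

$$P(\epsilon)=\{\theta\in S:-\beta_j^-(\epsilon)\le x_j^T\theta\le\beta_j^+(\epsilon)\text{ for all }j\}.$$

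These polyhedra contain $0$ and share one Hoffman constant $H$.

Let $c=1/(2n+2)$. Suppose $G(\theta)=\epsilon\in(0,\infty)$ and $|x_j^T\theta|\le1$ for all $j$. Then $\theta\in P(\epsilon)$, so some $\theta'\in P(c\epsilon)$ satisfies $\|\theta-\theta'\|\le H(\psi(\epsilon)-\psi(c\epsilon))$. Since $G(\theta')\le\epsilon/2$, convexity gives $\|\zeta\|\,\|\theta-\theta'\|\ge\epsilon/2$. The required inequality thus holds with

$$\chi(\epsilon)=2H\,\frac{\psi(\epsilon)-\psi(c\epsilon)}{\epsilon}.$$

This is a constant multiple of the chord slope of the concave function $\psi$ over $[c\epsilon,\epsilon]$, so it is non-increasing. It is integrable near $0$ because

$$\frac1{2H}\int_\delta^\eta\chi=\int_{c\eta}^{\eta}\frac{\psi(\epsilon)}\epsilon\,d\epsilon-\int_{c\delta}^{\delta}\frac{\psi(\epsilon)}\epsilon\,d\epsilon\le\psi(\eta)\log\frac1c .\qquad∎$$

**Proof of Theorem 2.** We write $\mathcal F$ as a finite minimum, as in [7, Theorem 3.1]. Consider the boxes $S$ each of whose factors is either $\{0\}$ or the closure of an interval into which the points $\pm c_i$ divide $\mathbb R$. On $S$, let $G_S$ be $\mathcal L$ plus the affine function that agrees with $\mathcal R$ on the relative interior of $S$. Elsewhere let $G_S=+\infty$. Then $\mathcal F=\min_SG_S$.

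A regular subgradient of $\mathcal F$ at a point is a subgradient of every $G_S$ attaining the minimum there. There are finitely many boxes, each $G_S$ is continuous on $S$, and each $\partial G_S$ has a closed graph. Passing to limits, we find for every $k\ge1$ a box $S_k$ with

$$G_{S_k}(\theta^k)=F_k,\qquad\zeta^k\in\partial G_{S_k}(\theta^k).$$

Let $\theta^*$ be a cluster point. By finiteness and continuity, every late iterate sufficiently close to $\theta^*$ has $\theta^*\in S_k$ and $G_{S_k}(\theta^*)=0$. Add the gauges that Lemma 3 gives for these boxes, and apply Lemma 2. ∎

### 3.3. Two features

A *continuum* will mean a compact connected set with more than one point. We use two facts.

- **(T1)** Every neighborhood of a point of a continuum $K$ contains a continuum lying in $K$. This follows from the boundary bumping theorem [16, Chapter V].
- **(T2)** A continuum contained in finitely many lines contains a segment. To see this, apply (T1) at a point lying on only one of the lines.

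A function is *flat* on a set if it vanishes there together with all its derivatives. The next lemma is where the linear model enters. The device of isolating one term by directional derivatives is classical for ridge functions [17].

**Lemma 4.** *Let $G(\theta)=\sum_{j=1}^Ng_j(x_j^T\theta)$ on $\mathbb R^2$, with $g_j\in C^\infty$, be flat on a continuum $K$. Then there are $z\in K$ and orthonormal coordinates $(u,v)$ centered at $z$ such that, near $z$, $G$ depends only on $v$. If $K$ is a segment, we may take $z$ to be its midpoint and $v=0$ on $K$.*

**Proof.** By merging terms and adding zero terms, assume that the $x_j$ are non-zero and pairwise non-parallel, and that $N\ge2$. Differentiate $G$ once in a direction perpendicular to each $x_i$ with $i\ne j$. The result is a non-zero multiple of $g_j^{(N-1)}(x_j^T\theta)$. Hence $g_j$ is a polynomial on the interval $I_j=x_j^TK$.

If $K$ contains a segment, replace $K$ by it, and choose $z$ and $v$ as stated. Otherwise, (T2) gives $z\in K$ outside the finitely many lines on which some $x_j^T\theta$ equals an endpoint of $I_j$.

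In both cases, every term of $G$ is a polynomial near $z$, except possibly one that depends only on $v$. So $\partial_uG$ is a polynomial near $z$. It is flat at $z$, and therefore vanishes near $z$. ∎

**Proof of Theorem 3.** The case $p=1$ reduces to $p=2$ by adding a zero feature whose coefficient stays at $0$. Suppose the sequence does not converge. Since it is bounded and $d_k\to0$, its cluster set $\Omega$ is a continuum.

*Step 1: singular behavior of $r$ at zero.* Call a segment $I\subset\Omega\setminus\{0\}$ of a coordinate axis *pinned* if all late iterates near $I$ lie on that axis. No pinned segment exists. Indeed, $\mathcal F$ is continuous along the axis away from $0$, so it would vanish on $I$. Some iterates would lie in $I$, contrary to $F_k>0$.

Suppose $J=r(0+)>0$. Write $\mathcal F=\mathcal F^\circ+J\|\theta\|_0$, where $\mathcal F^\circ$ has a continuous admissible regularizer. The increments of both $\mathcal F$ and $\mathcal F^\circ$ along the sequence tend to $0$, so $\|\theta^k\|_0$ is eventually constant. The value $0$ would give convergence, and the value $1$ would give a pinned segment by (T2). For the value $2$, the tail is a descent sequence for $\mathcal F^\circ$.

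We may thus assume that $r$ is continuous, so that $\mathcal F=0$ on $\Omega$. If $r'(0+)=\infty$, then $\Omega$ contains no segment of an axis, since $\zeta^k\to0$ would make a subsegment of it pinned.

*Step 2: a normal form.* We find $z\in\Omega$ near which one of the following holds.

- **(A)** Wherever $\mathcal F\neq0$, it is smooth and $\|\nabla\mathcal F\|\ge c|\mathcal F|^\alpha$, with constants $c>0$ and $0\le\alpha<1$.
- **(B)** In orthonormal coordinates centered at $z$, $\mathcal F=f(v)$, where $f(0)=0$ and $f$ is smooth on each of the sides $v\ge0$ and $v\le0$.

Let $Z$ be the union of the lines $\theta_i=\pm c_j$.

Suppose first that $\Omega\not\subset Z$. By (T1), there is a continuum $K\subset\Omega$ inside a closed disc disjoint from $Z$. If $\mathcal F$ is flat on $K$, Lemma 4 gives (B).

Otherwise, let $\nu\ge1$ be the least order of a non-zero derivative at a point of $K$, attained at $z_0$. Some derivative of order $\nu-1$ vanishes on $K$ and has non-zero gradient at $z_0$. Near $z_0$, the set $K$ therefore lies in a smooth curve. By (T1), it contains arcs of that curve arbitrarily close to $z_0$.

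Choose smooth local coordinates in which the curve is $v=0$. Near an interior point $z$ of such an arc, Taylor's formula gives $\mathcal F=v^\nu H$ with $H$ smooth. For $z$ close to $z_0$, some derivative of order $\nu$ is non-zero at $z$, so $H(z)\ne0$. This gives (A) with $\alpha=1-1/\nu$.

Suppose next that $\Omega\subset Z$. By (T2), $\Omega$ contains a segment $I$ that meets only one line of $Z$. Write that line as $v=0$. By Step 1 and admissibility, near $I$ the function $\mathcal F$ agrees on $\pm v\ge0$ with functions $\mathcal F_\pm$ of the form in Lemma 4. Their difference depends only on $v$.

If either function is flat on a subsegment, Lemma 4 gives (B). Otherwise, choose the least non-vanishing order on $I$ and shrink $I$, first for $\mathcal F_+$ and then for $\mathcal F_-$. We obtain $\mathcal F_\pm=v^{\nu_\pm}H_\pm$ with $\nu_\pm\ge1$ and $H_\pm\ne0$, which gives (A).

*Step 3: both forms are impossible.* In case (A), Lemma 2 with $\chi(\epsilon)=\epsilon^{-\alpha}/c$ gives convergence, a contradiction.

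In case (B), call a side *degenerate* if the one-sided derivatives $f'$ and $f''$ both vanish at $0$. Choose a closed disc about $z$, of radius $R$, that omits some point of $\Omega$ and on which (B) holds. Take $R$ so small that $|f''|\le a/2$ on degenerate sides and $|f'|\ge c|f|^{1/2}$ on the other sides, for some $c>0$. No iterate in the disc has $v=0$, since $F_k>0$.

There are arbitrarily late blocks of consecutive iterates in the disc that start arbitrarily close to $z$ and end at distance at least $R/2$ from it. On a degenerate side,

$$ad_k^2\le F_k=f(v_k)\le av_k^2/4,$$

so the next iterate is on the same side. Each block thus consists of a part on non-degenerate sides followed by a part on one degenerate side. By (4), the length of the first part, including the step that leaves it, tends to $0$. The second part therefore starts at a point tending to $z$, and eventually has length at least $R/4$. Passing to a subsequence of blocks, we may assume that it lies in $v>0$.

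For a step within the second part, (H1) and Taylor's formula at either endpoint give

$$-f'(\eta)(v_{k+1}-v_k)\ge\frac a2d_k^2\qquad\text{for }\eta\in\{v_k,v_{k+1}\}. \tag{5}$$

Consecutive non-zero steps share an endpoint, so (5) shows that $v_k$ is monotone on this part. By (H2), $|f'(v_{k+1})|\le bd_k$, so (5) also gives $d_k\le(2b/a)|v_{k+1}-v_k|$.

Hence, in these blocks, $v_k$ rises from $o(1)$ to at least $\eta_0=aR/(8b)$, in steps tending to $0$. Since $f(v_k)=F_k\to0$, the function $f$ vanishes on $[0,\eta_0]$. This contradicts $F_k>0$. ∎

## 4. Failure under every damping

We build a valley that oscillates forever, show that no damping leads out of it, and then realize it in the form (1). A winding valley with a very flat floor is the classical source of non-convergence [8,9]. Here it must be made from finitely many ridge functions, which is why a third variable is needed.

### 4.1. The valley

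For $t>0$, put

$$\sigma(t)=\tfrac12+\tfrac18\sin\log t,\qquad U(t)=t\sigma(t),\qquad V(t)=t-U(t).$$

Both $U'$ and $V'$ take values in $[1/4,3/4]$, so $U$ and $V$ are diffeomorphisms of $(0,\infty)$. Define continuous functions $h_0,h_1,h_2$ that vanish on $(-\infty,0]$ and satisfy

$$h_0'(t)=h_1'(U(t))=h_2'(V(t))=e^{-1/t}\qquad(t>0). \tag{6}$$

The inverses $U^{-1}(s)$ and $V^{-1}(s)$ lie in $[4s/3,4s]$, and each of their derivatives is bounded by a power of $1/s$ near $0$. Hence all three functions are $C^\infty$. They are convex and non-negative, with positive second derivative on $(0,\infty)$.

Write $\xi=(t,z)\in\mathbb R^p$ with $z=(u,v,\xi_4,\dots,\xi_p)$, and let

$$E(\xi)=h_1(u)+h_2(t-u)-h_0(t)+(u-tv)^2+\sum_{i\ge4}\xi_i^2 .$$

For $t>0$, the sum of the first three terms is convex in $u$, and by (6) it is minimized at $u=U(t)$. The minimum value has derivative $e^{-1/t}(U'+V'-1)=0$ and tends to $0$ as $t\downarrow0$, so it equals $0$. For $t\le0$ we have $h_0(t)=0$. Thus $E\ge0$ everywhere, and $E$ vanishes on the curve

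$$z=\gamma(t):=(t\sigma(t),\sigma(t),0,\dots,0),\qquad t>0.$$

On this curve, $\nabla_z^2E$ is the positive definite form

$$(h_1''+h_2'')\,du^2+2(du-t\,dv)^2+2\sum_{i\ge4}d\xi_i^2.$$

Let $e=z-\gamma(t)$. There is a continuous non-decreasing function $\kappa$ on $(0,1]$, with $0<\kappa(t)\le t$, such that

$$\sqrt E\ge\kappa(t)\|e\|\quad\text{and}\quad\|\nabla_zE\|\ge\kappa(t)\sqrt E\qquad\text{whenever }\|e\|\le\kappa(t). \tag{7}$$

Indeed, Taylor's formula and compactness give a suitable constant on each dyadic interval, and (7) persists when $\kappa$ is decreased. We also have $\|\gamma'(t)\|\le1/t\le1/\kappa(t)$.

Choose $q\in C^\infty(\mathbb R)$, vanishing on $(-\infty,0]$, with

$$q'(t)>0\quad\text{and}\quad q(t)\le\kappa(t/2)^4\qquad(0<t\le1).$$

For example, let $q'$ be a sum of bump functions that are positive exactly on $(2^{-j-1},2^{-j+1})$, $j\ge0$, with sufficiently small coefficients. Set

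$$\Phi_0=E+q(t)^2.$$

The tube $T=\{0<t\le1,\ \|e\|\le\kappa(t)\}$ lies in $O=(-2,2)^p$ and **contains no stationary point of $\Phi_0$**. Indeed, if $\nabla_zE=0$ at a point of $T$, then $E=0$ by (7). Since $E\ge0$, it follows that $\nabla E=0$, and so $\partial_t\Phi_0=2qq'>0$.

### 4.2. The trap

**Lemma 5.** *Let $\Phi:\mathbb R^p\to[0,\infty)$ equal $\Phi_0$ on $O$. For every $a>0$ there is a non-empty open set $W$ with the following property. Let $(\xi^k)$ start in $W$ and satisfy (H1) and (H3) for $\Phi$ and $O$, both with constant $a$. Then either it converges to a point of $T$, or its cluster set is*

$$\{(0,0,v,0,\dots,0):3/8\le v\le5/8\}.$$

**Proof.** Write $\Phi_k=\Phi(\xi^k)$ for the values along the sequence. Put $C=\sqrt{2/a}+4/a$ and $\tau=1/(2+2C)$, and define

$$W=\big\{0<t<1,\ \|e\|<\kappa(t),\ \Phi<\min\big(2q(t)^2,\,q(\tau)^2\big)\big\}.$$

This set is open and contains $(t,\gamma(t))$ for $0<t<\tau$. Since $\Phi\ge q(t)^2$ on $O$, all its points have $t<\tau$.

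Suppose $\xi^i\in W$ has first coordinate $t$. Write $\kappa=\kappa(t/2)$ and $Q=q(t)\le\kappa^4$, and note that $(1+2C)\kappa<1$. Let $B$ be the closed ball of radius $C\kappa^3$ about $\xi^i$.

*The ball lies in the tube.* The first coordinate $s$ of any point of $B$ satisfies

$$|s-t|\le C\kappa^3\le t^2\le t/2. \tag{8}$$

In particular, $s<1$ and $\kappa(s)\ge\kappa$. At $\xi^i$ we have $E<Q^2$, so $\|e\|\le\kappa^3$ by (7). Throughout $B$, therefore,

$$\|e\|\le\kappa^3+C\kappa^3+C\kappa^2\le(1+2C)\kappa^2<\kappa\le\kappa(s).$$

Thus $B\subset T\cap[-1,1]^p$. Since $\Phi\ge0$, condition (H1) gives $d_k\le Q\sqrt{2/a}<1$ for all $k\ge i$. Hence (H3) applies at every $\xi^k\in B$ with $k\geq i$.

*The sequence stays in $B$ up to and including its next visit to $W$, or forever if there is none.* First, $\xi^{i+1}\in B$ by the bound on $d_i$. Suppose that $\xi^{i+1},\dots,\xi^j\in B\setminus W$. At each of these points $\Phi<q(\tau)^2$ by monotonicity, so we must have $\Phi\ge2q(s)^2$. Thus $E\ge\Phi/2>0$, and (7) gives $\|\nabla\Phi\|\ge\kappa\sqrt{\Phi/2}$. By (H3),

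$$d_k\le\frac{2\sqrt2}{a\kappa}\big(\sqrt{\Phi_k}-\sqrt{\Phi_{k+1}}\big)\qquad(i<k\le j).$$

Since $\Phi_i<2Q^2$, we obtain

$$\sum_{k=i}^jd_k\le Q\sqrt{2/a}+\frac{4Q}{a\kappa}\le C\kappa^3 .$$

Hence $\xi^{j+1}\in B$, which proves the claim.

Repeating the argument at each visit to $W$ shows that all iterates lie in $T$ and satisfy (H3). Moreover, any two consecutive iterates lie in a common ball $B$.

If $\inf_kt_k>0$, the iterates lie in a compact subset of $T$, on which $\|\nabla\Phi\|$ has a positive lower bound. By (H3), the sequence has finite length and converges to a point of $T$.

If $\inf_kt_k=0$, then (8) shows that there are visits to $W$ with arbitrarily small $t$. Hence $\Phi_k\to0$. This forces $t_k\to0$, and then $e_k\to0$. By (8), $t_{k+1}/t_k\to1$. So $\log t_k\to-\infty$ with increments tending to $0$, and the cluster set of $\sigma(t_k)$ is $[3/8,5/8]$. ∎

### 4.3. Proof of Theorem 1(ii)

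*The samples.* Let $x_1,\dots,x_p$ be the unit vectors. Let $x_{p+1},\dots,x_{p+8}$ represent, in this order, the linear forms

$$t+u,\quad t-u,\quad t+v,\quad t-v,\quad t+u+v,\quad t+u-v,\quad t-u+v,\quad t-u-v .$$

The identities

$$24\,tuv=(t+u+v)^3-(t+u-v)^3-(t-u+v)^3+(t-u-v)^3,$$

$$12\,t^2v^2=(t+v)^4+(t-v)^4-2t^4-2v^4$$

show that $E(\xi)+q(t)^2=\sum_{j=1}^nf_j(x_j^T\xi)$, with $f_j\in C^\infty(\mathbb R)$ and $f_i(s)=s^2$ for $4\le i\le p$.

The squares of the eight forms sum to $8t^2+6u^2+6v^2$. We may therefore add a common large multiple of $s^2$ to the last eight $f_j$ and compensate in $f_1,f_2,f_3$. After this, $f_j''>0$ on $[-9,9]$ for $j>p$.

*Absorbing the non-convexity.* Since $r$ is not piecewise affine, it is smooth with $r''<0$ near some interval $[c-3\delta,c+3\delta]\subset(0,\infty)$. Substitute $\theta=c\mathbf 1+\delta\xi$. Let $\omega$ be a smooth convex function that vanishes on $[-2,2]$ and is positive elsewhere. Define

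$$\ell_i(s)=\epsilon f_i(s)-r(c+\delta s)+\Lambda\omega(s)\quad\text{on }I_i=[-3,3]\qquad(i\le p),$$

$$\ell_j(s)=\epsilon f_j(s)\quad\text{on }I_j=[-9,9]\qquad(j>p).$$

Fix $\epsilon>0$ so small that $\ell_j''>0$ on $I_j$ for every $j$ and every $\Lambda\ge0$.

On the cube $K=[-3,3]^p$, let $G(\xi)=\sum_j\ell_j(x_j^T\xi)$. Then

$$G+\mathcal R=\epsilon\big(E+q(t)^2\big)+\Lambda\sum_i\omega(\xi_i)\ge0\quad\text{on }K, \tag{9}$$

and $G(0)=-p\,r(c)\le0$. Choose $\Lambda$ so large that $G\ge0$ on $\partial K$. By convexity along rays from $0$, every convex extension of $G$ to $\mathbb R^p$ is non-negative outside $K$.

*A single loss function.* Assign the numbers $\mu_j=8,7,\dots,1$ to the last eight samples, in order. Let $(\mu_1,\mu_2,\mu_3)=(-36,-5,-3)$, and let $\mu_i=0$ for $4\le i\le p$. Then $\sum_j\mu_jx_j=0$, so replacing each $\ell_j(s)$ by $\ell_j(s)+N\mu_js$ leaves $G$ unchanged.

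Count the identical functions $\ell_4,\dots,\ell_p$ only once. For large $N$, the intervals $\ell_j'(I_j)$ are then pairwise disjoint. Choose shifts $\nu_j$ so that the intervals $I_j+\nu_j$ are disjoint and occur in the same order. The increasing functions $\ell_j'(\cdot-\nu_j)$ can now be joined into one $C^\infty$ function $\rho_0'$ on $\mathbb R$ whose derivative lies between two positive constants. Up to an additive constant, $\sum_j\rho_0(x_j^T\xi+\nu_j)$ is a convex extension of $G$.

Set

$$\rho(s)=n\rho_0(s/\delta),\qquad y_j=c\,x_j^T\mathbf 1-\delta\nu_j .$$

By (9) and $\mathcal R\ge0$, the objective (1) satisfies

$$\mathcal F(c\mathbf 1+\delta\xi)=\text{const}+\epsilon\,\Phi(\xi),$$

where $\Phi\ge0$ on $\mathbb R^p$ and $\Phi=E+q(t)^2$ on $O$.

*The iterates.* By Lemma 1, every run of DPCD, expressed in $\xi$, satisfies (H1) and (H3) for $\Phi$. A common constant can be chosen independently of the damping and the initial solution. Lemma 5 gives the required open set, since $T$ contains no stationary point. ∎

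Both alternatives in Theorem 1(ii) occur. With zero damping, Lemma 1(c) excludes a non-stationary limit, so the iterates oscillate along a segment of global minimizers. The predictions then fail to converge as well, because the samples span $\mathbb R^p$. With $D_k(s)=\eta|s|$ for a fixed $\eta>0$, inequality (3) gives finite length, so the iterates converge to a non-stationary point.

## 5. Conclusion

For an admissible regularizer, the scheme (2) can guarantee convergence of bounded runs to a stationary point, over all smooth convex losses and all data, exactly when $p\le2$ or the regularizer is piecewise affine. In those cases zero damping suffices. In all other cases, the allowance for approximately stationary limits made in [1] cannot be removed by any damping of the form considered here.

The loss in Theorem 1(ii) is specially constructed and is not analytic. The theorem therefore does not conflict with KL-based guarantees for the squared or logistic loss with the usual regularizers. We have not determined whether Theorem 3 extends to losses that only have a Lipschitz derivative.
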